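# Efficient Alerts and the Direction of Feedback Bias in Maximum-Score Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinical alert is sent when a repeated risk score first crosses a cutoff. Its effect is sometimes estimated by a regression discontinuity (RD) on the largest recorded score. Hait (2026) showed that this contrast can be biased in either direction when the alert changes later scores, even if the density of the maximum is continuous. We ask when such feedback can make an alert look better than it is. Call an alert rule efficient if no real-time rule with the same alert rate catches more untreated events, where competing rules may use any information that drives the feedback. For an efficient rule, the bias never points toward benefit. This holds for any number of assessments and for feedback of any size and direction, and the resulting bound is sharp. For Markov patient states with full support, the converse also holds: every inefficient rule is flattered by some feedback that leaves the density continuous. Efficiency is automatic when the untreated score is a stochastically monotone Markov chain that ends in discharge or an event. Under smoothness conditions, the bias is then of second order in the size of the feedback. Finally, if the rule is efficient and the feedback is unknown but invertible, the smallest contrast over all corrections of the post-alert scores equals the causal effect, even when the effect depends on the time of the alert.

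## 1. Introduction

Early warning systems update a patient's risk score throughout a hospital stay and send an alert when it reaches a cutoff. The maximum score of the stay is used to answer two questions about such a system. Validation studies use it to measure how well the score predicts deterioration (Wong et al., 2021). Causal studies use it as an RD running variable to measure whether the alert helps (Gallo et al., 2024).

Hait (2026) identified a problem with the second use. Care that follows an alert can change later scores, and so change which patients end up just above the cutoff. In a model with two assessments, the RD contrast equals the causal effect plus a composition term. Hait's examples show that this term can hide a benefit or exaggerate one.

The two errors have different consequences. If feedback can only hide a benefit, a favorable estimate remains evidence that the alert works. If feedback can create an apparent benefit, the estimate needs a separate defense. We therefore ask which alert systems can be flattered by their own feedback.

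The answer joins the two uses of the maximum. Feedback flatters an alert when the patients it leaves just above the cutoff have lower untreated risk than those just below. But then a better prediction rule exists: it drops some of the first group and adds some of the second. A rule that cannot be improved cannot be flattered.

## 2. Literature Review

Our question draws on three literatures.

The first concerns distorted running variables. McCrary (2008) introduced the density test. Gerard et al. (2020) and Ishihara and Sawada (2024) bound effects under one-sided manipulation. The closest work is Hait (2026), whose model we extend. Hait bounds the bias by the density jump when feedback has one sign. For feedback of both signs, Hait gives outer bounds that require an assumed limit on total movement across the boundary. All these bounds restrict the direction or amount of distortion. Ours is one-sided and restricts the untreated process instead.

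The second concerns dynamic RD designs (Cellini et al., 2010; Hsu and Shen, 2024). Ghosh and Wager (2025) identify the marginal effect of moving the cutoff under general feedback. Their method uses the score trajectory, and their target includes the effect of treating some patients sooner. Our bound needs only the outcome and the maximum, and it compares an alert with no alert.

The third concerns optimal prediction and stopping. Efficiency is the Neyman–Pearson criterion, which McIntosh and Pepe (2002) applied to static risk scores. The stopping problem used below belongs to the theory of the Gittins index (Gittins, 1979; Whittle, 1980), in the version with state-dependent termination due to Sonin (2008). Running-maximum representations are due to Bank and El Karoui (2004), and Bank and Baumgarten (2010) study monotone stopping signals. We claim none of these tools as new, although we prove the versions we need. To our knowledge, their connection with RD bias has not been made before.

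## 3. Objectives

We have four objectives. First, we show that efficiency fixes the sign of the composition term and that the resulting bound is sharp (Propositions 1 and 2). Second, we compute the largest density-weighted flattering bias and prove that efficiency is also necessary (Proposition 3). Third, we give a primitive condition for efficiency, an exact bias formula, and a closed form (Propositions 4 and 5). Fourth, we use the sign result to recover effects that depend on the time of the alert (Proposition 6). All proofs are in Appendix A.

## 4. An alert model with any number of assessments

Without intervention, a patient would have $N$ assessments, with $1\le N<\infty$, scores $X_1,\dots,X_N$, and outcome $Y(0)\in[0,1]$. Larger outcomes are worse. Set $X_t=-\infty$ for $t>N$. Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ determines $X_t$ and whether $N\ge t$. It need not reveal whether assessment $t$ is the last. The alert time and treatment indicator are

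$$\sigma=\inf\{t:X_t\ge0\},\qquad D=1\{\sigma<\infty\}.$$

We assume $0<E(D)<1$. The observed outcome $Y$ equals $Y(0)$ when $D=0$. Events involving $X_\sigma$ are understood to include $D=1$.

A *feedback* is any adapted sequence of recorded scores $S_t\in[-\infty,\infty)$ with $S_t=X_t$ for $t\le\sigma$ and for $t>N$. The changes $K_t=X_t-S_t$ may be random, depend on the history, and switch sign. The value $S_t=-\infty$ represents a skipped assessment or a record that ended early. Write

$$M=\max_t S_t,\qquad M^0=\max_t X_t .$$

Then $D=1\{M\ge0\}$. Hait's model is the case $N=2$.

The filtration must contain whatever drives the feedback. If feedback depends only on the scores so far and on independent noise, as in Hait's closed-form models, then $\mathcal F_t$ need contain nothing more. If it also reflects other prognostic information, that information belongs in $\mathcal F_t$.

For $h>0$, define the windows $W_-(h)=\{-h\le M<0\}$ and $W_+(h)=\{0\le M<h\}$. Let

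$$p_\pm(h)=P\{W_\pm(h)\},\qquad q_\pm(h)=E\{Y(0)\mid W_\pm(h)\}.$$

We condition only on events of positive probability. Whenever the limits as $h\downarrow0$ exist, write

$$f_\pm=\lim\frac{p_\pm(h)}h,\qquad \mu_0=\lim q_-(h),\qquad B=\lim q_+(h)-\mu_0,$$

and let $\tau=\lim E\{Y-Y(0)\mid W_+(h)\}$. The maximum-score RD contrast is

$$\Delta_M=\tau+B .$$

Here $\tau$ is the mean effect on patients recorded just above the cutoff, and $B$ is the composition term. The effect is *constant* if $E\{Y-Y(0)\mid M\}=\tau D$. Feedback *flatters* the alert if $B<0$.

The design is *regular* if the RD would be valid without feedback. That is, $f_-\in(0,\infty)$ and $\mu_0$ exist, and

$$h^{-1}P(0\le M^0<h)\to f_-,\qquad E\{Y(0)\mid0\le M^0<h\}\to\mu_0 .$$

A *rule* is a stopping time $\zeta$ with $\zeta\le N$ or $\zeta=\infty$. Put $D_\zeta=1\{\zeta<\infty\}$. Rules and feedbacks may use additional independent randomization. The *regret* of the alert is

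$$r=\sup\big\{E[Y(0)D_\zeta]:E(D_\zeta)=E(D)\big\}-E[Y(0)D].$$

The alert is *efficient* if $r=0$. For a binary outcome, this says that no rule with the same alert rate has higher sensitivity. The definition does not involve the treatment effect.

## 5. The direction of the composition term

**Proposition 1 (Direction of the bias).** *For every feedback and all $h,h'>0$,*

$$q_+(h)-q_-(h')\ \ge\ -r\left\{\frac1{p_+(h)}+\frac1{p_-(h')}\right\}.\tag{1}$$

*In particular, if the alert is efficient, then $B\ge0$ and $\tau\le\Delta_M$.*

For an efficient alert, a population contrast showing a risk reduction of four percentage points therefore implies a true reduction of at least four points. No condition on the density is needed.

The result has a geometric reading. The recorded maximum defines a receiver operating characteristic (ROC) curve for a binary $Y(0)$. At the cutoff, this curve touches the concave envelope of all real-time rules. It cannot rise above that envelope, so any kink at the cutoff must be concave. The direction of the kink is the sign of $B$.

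### 5.1 Sharpness

**Proposition 2 (Sharp bound).** *Take any law of $(Y,M)$ in which $Y$ is binary, $M$ has a density with positive finite one-sided limits at zero, and $y(m)=E(Y\mid M=m)$ is nondecreasing on each side of zero. Let $\bar y$ be the essential supremum of $y(M)$ on $\{M\ge0\}$. For every*

$$\tau\in(\bar y-1,\ \Delta_M],$$

*some regular design with an efficient alert and constant effect $\tau$ generates this law.*

Constant effects below $\bar y-1$ are excluded because $Y(0)\le1$. Proposition 2 thus gives the identified set up to its lower endpoint. The density jump does not narrow it.

### 5.2 Records that end at the event

Gallo et al. (2024) censor the maximum at the outcome. An alert that prevents or postpones the event can then extend the record beyond $N$. Let $M'\ge M$ be the maximum over the extended record, with $M'=M$ when $D=0$. For binary outcomes, let $I=1$ if $Y(0)=1$ and either $Y=0$ or the record runs past $N$. Otherwise let $I=0$.

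**Corollary 1 (Extended records).** *If the alert is efficient, then for all $h,h'>0$,*

$$E(Y\mid-h'\le M'<0)-E(Y\mid0\le M'<h)\ \le\ P\{I=1\mid W_+(h)\}.$$

An apparent risk reduction is thus a lower bound on the share of patients in $W_+(h)$ whose event was prevented or postponed.

### 5.3 A confidence bound for binary outcomes

Suppose patients are independent and identically distributed. Fix bandwidths $h_1,\dots,h_L$ in advance. Let $u_j$ be the upper Clopper–Pearson limit for the event rate in $W_+(h_j)$, and let $\ell_j$ be the lower limit in $W_-(h_j)$. Give each limit error probability $\eta/(2L)$. For an empty window, use $u_j=1$ or $\ell_j=0$.

**Corollary 2 (Finite-sample coverage).** *If the alert is efficient and the effect is constant, then*

$$P\Big(\tau\le\min_j u_j-\max_j\ell_j\Big)\ge1-\eta .$$

Hait's two-sided procedure needs a movement bound and two smoothness constants. For a one-sided statement, efficiency replaces all three.

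### 5.4 Efficiency is necessary

Suppose now that the score is a function of an adapted, time-homogeneous Markov state $U_t$, which may have many components. Precisely, on $\{N\ge t\}$,

$$P(N>t,\,U_{t+1}\in\cdot\mid\mathcal F_t)=Q(U_t,\cdot),\qquad E[Y(0)1\{N=t\}\mid\mathcal F_t]=a(U_t).$$

Let $e(u)$ be one minus the total mass of $Q(u,\cdot)$. For a binary outcome, $e(u)$ is the probability that the stay ends, and $a(u)$ is the probability that it ends with an event. Assume that the stay ends almost surely from every state. Let $\nu$ be the law of $U_1$. A subscript on $E$ or $P$ gives the initial state or initial measure.

Define

$$d(u)=\sup_\zeta E_u[\{Y(0)-\mu_0\}(D_\zeta-D)]\ \ge0 .$$

This is the loss from using the cutoff rule, starting at $u$, when each caught event is worth one and each alert costs $\mu_0$.

We impose one boundary condition. The measures

$$\kappa_h=h^{-1}P(X_\sigma<h,\ \sigma<N,\ U_{\sigma+1}\in\cdot)$$

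converge in total variation as $h\downarrow0$ to a finite measure $\kappa$ with $P_\kappa(M^0=0)=0$. Thus $\kappa$ describes the next untreated state after a marginal alert. A feedback is *admissible* if $f_+\in(0,\infty)$ and $B$ exist.

**Proposition 3 (Worst case and converse).** *In a regular Markov design satisfying the boundary condition,*

$$\max_{\text{admissible feedback}}(-f_+B)=\int d(u)\,\kappa(du).\tag{2}$$

*If $\kappa$ and $\nu$ have the same null sets, the following are equivalent:*

1. *The alert is efficient.*
2. *No admissible feedback flatters the alert.*
3. *No admissible feedback with $f_+=f_-$ flatters the alert.*

The null-set assumption is a full-support condition: the states possible after a marginal alert are those possible at admission. If $b_1\nu\le\kappa\le b_2\nu$, the worst case (2) lies between $b_1$ and $b_2$ times the population loss $\int d(u)\,\nu(du)$. The third statement shows that a density test cannot substitute for efficiency.

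### 5.5 Markov scores

Suppose that the score is itself the state, that it takes values in an interval containing zero, and that $e(x)>0$. Define

$$\mu(x)=E_x\{Y(0)\mid X_t<x\text{ for all }t\ge2\}.$$

Complete $Q(x,\cdot)$ to a probability distribution $\bar Q(x,\cdot)$ by placing mass $a(x)$ at $+\infty$ and mass $e(x)-a(x)$ at $-\infty$. This treats an event as the worst next state and discharge as the best. The score is *stochastically monotone* if $\bar Q(x,\cdot)$ is stochastically nondecreasing in $x$.

One example is a Gaussian random walk that ends on passing a lower discharge level or an upper event level. Another is a first-order autoregression with a nonnegative coefficient, a geometric length of stay, and a risk that increases with the last score.

Write $\zeta_h=\inf\{t:S_t\ge h\}$ and $M^0_\zeta=\max_{t\ge\zeta}X_t$.

**Proposition 4 (Markov scores).**

*(a) We have $E\{Y(0)\mid M^0\}=\mu(M^0)$. For every feedback and $h>0$,*

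$$p_+(h)\{q_+(h)-\mu(0)\}=E[\mu(M^0)-\mu(0);\,W_+(h)]+E[\mu(M^0)-\mu(M^0_{\zeta_h});\,M\ge h].\tag{3}$$

*(b) If the score is stochastically monotone, then $\mu$ is nondecreasing. Whenever $\mu$ is nondecreasing, both terms in (3) are nonnegative and the alert is efficient.*

*(c) Suppose $\mu$ is nondecreasing and $H$-Lipschitz. For starting scores $x$ near zero, suppose that $e(x)\ge e_0>0$ and that the law of $\max_{t\ge2}X_t$ has density at most $b$ on the real line. If $|K_t|\le k$ at every assessment, then*

$$0\le B\le 4Hbk^2/e_0 .$$

Formula (3) explains why the direction of feedback does not matter. Downward feedback hides high untreated scores, so it keeps high-risk patients near the cutoff. Upward feedback pushes out patients whose untreated scores have already fallen, so it removes low-risk patients. The two movements offset each other in the density, but they reinforce each other in the bias.

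*Remark.* For a general Markov state with $e>0$, an efficient score always exists. It is the root in $\lambda$ of the function $C_\lambda(u)$ in Lemma 2, which is a generalized Gittins index (Sonin, 2008). The rule that thresholds this root at $\lambda$ has zero loss in that lemma.

## 6. Closed forms

### 6.1 Exactly two assessments

In Hait's uniform model, $X_1$ and $X_2$ are independent $\mathrm{Uniform}(-1,1)$, and the untreated risk is $\alpha+\beta X_2$. Take $\beta>0$. The alert is inefficient, because the first score predicts nothing and waiting for the second never misses a patient.

Use the state $(t,X_t)$. Then $\mu_0=\alpha-\beta/4$, and $\kappa$ has density $1/4$ on second scores $z\in(-1,1)$. The loss is $d(z)=\beta(z+1/4)$ on $(-1/4,0)$ and zero elsewhere. Formula (2) gives

$$\max(-f_+B)=\beta/128 .$$

Hait's example $K=-1/4$ has $f_+=7/16$ and $B=-\beta/56$. It attains this worst case exactly.

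### 6.2 An uncertain number of assessments

Keep independent uniform scores, but let the stay continue after each assessment with probability $s\in(0,1)$, independently of the scores. Let the untreated risk be $\alpha+\beta X_N\in[0,1]$. Subtract the same $K\in[-1,1]$ from every post-alert score, with $K$ independent of the untreated scores, stay, and outcome.

**Proposition 5 (Uniform scores and a geometric stay).** *With $w(k)=(1-s)/\{1-s(1+k)/2\}$,*

$$\frac{f_+}{f_-}=\frac{E\,w(K)}{w(0)},\qquad B=\frac{\beta s}{4}\,\frac{E\{K^2w(K)\}}{E\,w(K)} .$$

For common feedback $K=k$, the bias is exactly $\beta sk^2/4$. With two assessments, Hait's formula is $\beta k(2k+1)/\{4(2+k)\}$, which is of first order in $k$ and changes sign. Table 1 compares the two models at the same mean number of assessments.

**Table 1.** Bias in percentage points for $\beta=0.20$, from the exact formulas.

| Feedback $k$ | −0.50 | −0.25 | −0.10 | 0.10 | 0.25 | 0.50 |
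|---|---:|---:|---:|---:|---:|---:|
| Exactly two assessments | 0.000 | −0.357 | −0.211 | 0.286 | 0.833 | 2.000 |
| Geometric stay, $s=1/2$ | 0.625 | 0.156 | 0.025 | 0.025 | 0.156 | 0.625 |

## 7. Recovering the effect from corrected scores

An analyst who has the recorded trajectory can try to undo the feedback. A *correction* $\psi$ replaces each finite post-alert score by $\psi_t(S_1,\dots,S_t)$. Let $M^\psi$ be the corrected maximum. Corrected scores are themselves a feedback, so the sign result applies even when the correction is wrong.

We allow the effect to depend on both the time and the score of the alert. Assume that on $\{D=1\}$,

$$E\{Y-Y(0)\mid S_1,S_2,\dots\}=\tau_\sigma(X_\sigma),$$

where each function $\tau_t$ is right-continuous at zero. Define the observable contrast

$$\Delta_t(\psi)=\liminf_{h\downarrow0}E(Y\mid\sigma=t,\ 0\le M^\psi<h)-\mu_0 .$$

The feedback is *invertible* if some correction returns the untreated scores. The analyst need not know which one. An example is $K_t=k_t(S_1,\dots,S_{t-1})$ for unknown real functions $k_t$.

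**Proposition 6 (Identification by minimization).** *Suppose the design is regular and the alert is efficient. Then $\tau_t(0)\le\Delta_t(\psi)$ for every correction. If the feedback is invertible and $\liminf_{h\downarrow0}P(\sigma=t\mid0\le M^0<h)>0$, then*

$$\tau_t(0)=\min_\psi\Delta_t(\psi).$$

In the population, the most favorable specification gives the correct answer. In Section 6.2 with $K=k$ and a constant effect, adding $c$ to the post-alert scores gives the contrast $\tau+\beta s(k-c)^2/4$ for $|k-c|\le1$. Its minimum is $\tau$, attained at $c=k$.

Unlike Hait's initial-score fuzzy RD, Proposition 6 does not require early and late treatment to have the same effect. It is an identification result. In a sample, the correction should be chosen on patients other than those used for the final estimate.

## 8. Discussion

These results turn a question about care after an alert into a question about prediction without an alert. Efficiency can be examined in data from a period when the score was computed but not displayed. A real-time rule with higher sensitivity at the same alert rate refutes it. Failure to find such a rule does not prove it. For a Markov score, part of the condition in Proposition 4 is also visible after deployment, because the left half of the RD plot estimates $\mu$.

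Efficiency differs from calibration. In Hait's Gaussian model with positive correlation and $\beta>0$, the alert fires exactly when the true conditional mean outcome reaches $\alpha$. Yet Hait's formula gives a negative bias for small upward feedback. A calibrated score measures current risk, while an efficient rule also accounts for the chance to alert later.

The main limitation is that efficiency is a strong assumption. It can fail when the score is noisy, when the end of the stay is predictable, or when feedback reflects clinical knowledge that the score omits. Extra monitoring that records a spike just before an event is an example of the last case. Inequality (1) allows for inefficiency, but it is informative only when the regret is small relative to the window probabilities. The flattering feedback in Proposition 3 is a mathematical construction and need not resemble clinical practice. We analyze no clinical data and make no claim that a deployed score is efficient.

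## 9. Conclusion

Feedback cannot make an efficient alert look better than it is, whatever the size or direction of the score changes. Among Markov designs with full support, no other alert has this protection, and a continuous density does not supply it. Stochastically monotone Markov scores are efficient at every cutoff. When efficiency is defensible, a maximum-score contrast can be reported as a conservative measure of benefit, and corrected scores can tighten it.

## Appendix A. Proofs

### A.1 Two standard lemmas

**Lemma 1.** *The alert is efficient if and only if there is a number $\lambda$, called a price, such that*

$$E[\{Y(0)-\lambda\}(D-D_\zeta)]\ge0\quad\text{for every rule }\zeta.\tag{4}$$

*Proof.* Applying (4) to rules with $E(D_\zeta)=E(D)$ gives efficiency. Conversely, let $\phi(p)=\sup\{E[Y(0)D_\zeta]:E(D_\zeta)=p\}$. Rules can be mixed, and both $\zeta=1$ and $\zeta=\infty$ are rules. Hence $\phi$ is finite and concave on $[0,1]$. It has a supergradient $\lambda$ at the interior point $E(D)$. Efficiency says that $\phi\{E(D)\}=E[Y(0)D]$, and (4) follows. ∎

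Below, $C^+=\max(C,0)$ and $C^-=\max(-C,0)$.

**Lemma 2.** *In the Markov model, for every real $\lambda$ there is a bounded measurable function $C=C_\lambda$ with $C=\lambda e-a+QC^+$. For every rule $\zeta$,*

$$E[\{\lambda-Y(0)\}(1-D_\zeta)\mid\mathcal F_1]=C^+(U_1)-E(L_\zeta\mid\mathcal F_1),\tag{5}$$

*where the loss is*

$$L_\zeta=\sum_{t\le N,\ t<\zeta}C^-(U_t)+C^+(U_\zeta)D_\zeta\ \ge0 .$$

*The rule $\zeta^*=\inf\{t\le N:C(U_t)\le0\}$ has zero loss. Hence (4) holds if and only if $E(L_\sigma)=0$.*

*Proof.* Put $C^{(0)}=\lambda e-a$ and $C^{(n+1)}=\lambda e-a+Q(C^{(n)})^+$. By induction, this sequence is nondecreasing and bounded above by $\lambda^+$. Its limit $C$ solves the equation by monotone convergence. On $\{N\ge t\}$, the equation reads

$$C(U_t)=E\big[\{\lambda-Y(0)\}1\{N=t\}+C^+(U_{t+1})1\{N>t\}\mid\mathcal F_t\big].$$

Let $G_t=1\{t\le N,\,t\le\zeta\}$ and $A_t=1\{t\le N,\,t<\zeta\}$. Since $C^+=C+C^-$,

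$$G_tC^+(U_t)=A_tC(U_t)+A_tC^-(U_t)+1\{\zeta=t\}C^+(U_t).$$

Substitute the previous display for $C(U_t)$, condition on $\mathcal F_1$, and sum over $t\le n$. The sum telescopes because $A_t1\{N>t\}=G_{t+1}$. The remainder is at most $\lambda^+P(N>n\mid\mathcal F_1)$, which tends to zero. Finally, $\sum_tA_t1\{N=t\}=1-D_\zeta$. This proves (5).

The rule $\zeta^*$ continues only where $C^-=0$ and stops only where $C^+=0$, so its loss is zero. By (5), the left side of (4) equals $E(L_\zeta)-E(L_\sigma)$. This gives the last claim. ∎

The same argument applies to the process restarted at any stopping time.

### A.2 Proposition 1

For every real $m$, the time $\zeta_m=\inf\{t:S_t\ge m\}$ is a rule with $D_{\zeta_m}=1\{M\ge m\}$. Therefore

$$D_{\zeta_h}=D-1_{W_+(h)},\qquad D_{\zeta_{-h'}}=D+1_{W_-(h')} .$$

Abbreviate $p_+=p_+(h)$ and $p_-=p_-(h')$. Use $\zeta_h$ with probability $p_-/(p_-+p_+)$, and use $\zeta_{-h'}$ otherwise. This mixture has alert rate $E(D)$. Its gain over $\sigma$ is

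$$\frac{p_-p_+}{p_-+p_+}\{q_-(h')-q_+(h)\},$$

which is at most $r$. Rearranging gives (1). For $r=0$, let $h,h'\downarrow0$. ∎

Applying (4) to the same two rules gives $q_-(h')\le\lambda\le q_+(h)$. Taking $S=X$ shows that an efficient alert in a regular design has price $\lambda=\mu_0$.

### A.3 Proposition 2

Let $V$ have the prescribed law of $M$. Put $\mu_0=y(0-)$ and $g(v)=y(v)-\tau1\{v\ge0\}$. Choose $\delta\in(0,1)$ with $\bar y-\tau\le1-\delta$. Since $y$ is nondecreasing on each side and $\tau\le y(0+)-y(0-)$, almost surely

$$g(V)\le\mu_0\ \text{ if }V<0,\qquad \mu_0\le g(V)\le1-\delta\ \text{ if }V\ge0 .$$

Choose $v_0>0$ with $P(V>v_0)>0$. Mark each patient with $V>v_0$ independently with probability $\delta$. Define a risk $R$ by

- $R=\mu_0$ for marked patients;
- $R=\{g(V)-\delta\mu_0\}/(1-\delta)$ for unmarked patients with $V>v_0$;
- $R=g(V)$ for all others.

Then $E(R\mid V)=g(V)$, and $R\in[\mu_0,1]$ when $V\ge0$.

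Take $N=2$. For unmarked patients, set $X_1=V$ and $X_2=V+1\{V\ge0\}$. For marked patients, draw $X_1=X_2$ independently from a continuous density on $[0,v_0]$ whose value at zero is $f_-/P(\text{marked})$. Set $S_2=V$ for everyone, so that $M=V$. Let $\mathcal F_1=\mathcal F_2$ contain all these variables. Given them, draw $Y(0)$ as $\mathrm{Bernoulli}(R)$. For $V\ge0$, draw $Y$ as $\mathrm{Bernoulli}\{y(V)\}$.

The pair $(Y,M)$ has the prescribed law, and the effect is constant and equal to $\tau$. Only marked patients have $M^0\in[0,1)$, so the design is regular. For every rule,

$$E[\{Y(0)-\mu_0\}(D-D_\zeta)]=E[(R-\mu_0)(D-D_\zeta)]\ge0,$$

because $R\ge\mu_0$ when $D=1$ and $R\le\mu_0$ when $D=0$. The alert is efficient by Lemma 1. ∎

### A.4 Corollaries 1 and 2

For Corollary 1, note that $Y(0)-I\in\{0,1\}$. When it equals one, $Y=1$ and $M'=M$. Hence

$$Y1\{0\le M'<h\}\ge\{Y(0)-I\}1_{W_+(h)}\ge0 .$$

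Also $\{0\le M'<h\}\subseteq W_+(h)$. It follows that

$$E(Y\mid0\le M'<h)\ge q_+(h)-P\{I=1\mid W_+(h)\}.$$

The observed mean on the left of the cutoff is $q_-(h')$, which is at most $q_+(h)$. This proves Corollary 1.

For Corollary 2, the event count in each window is binomial given the number of patients in that window. By a union bound, all $2L$ limits hold together with probability at least $1-\eta$. On that event, for all $i$ and $j$,

$$u_i-\ell_j\ge\tau+q_+(h_i)-q_-(h_j)\ge\tau .\qquad∎$$

### A.5 Proposition 3

*The bound in (2).* Use Lemma 2 with $\lambda=\mu_0$. By (5), $d(u)=E_u(L_\sigma)$. For an admissible feedback, define

$$\Gamma(h)=h^{-1}E\big[\{Y(0)-\mu_0\}\big(1\{0\le M<h\}-1\{0\le M^0<h\}\big)\big].$$

By regularity, the term involving $M^0$ tends to zero. Thus $\Gamma(h)\to f_+B$. The two indicators agree outside $\mathcal A_h=\{X_\sigma<h,\ \sigma<N\}$, so we may restrict both terms to this event.

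On $\mathcal A_h$, the first indicator is $1-D_{\zeta_h}$, and $\zeta_h\ge\sigma+1$. Applying (5) from time $\sigma+1$ gives

$$h^{-1}E[\{Y(0)-\mu_0\}1\{M<h\};\mathcal A_h]\ \ge\ -\int C^+\,d\kappa_h\ \longrightarrow\ -\int C^+\,d\kappa .$$

For the second indicator, the Markov property gives

$$h^{-1}E[\{Y(0)-\mu_0\}1\{M^0<h\};\mathcal A_h]=E_{\kappa_h}[\{Y(0)-\mu_0\}1\{M^0<h\}].$$

By total variation convergence and $P_\kappa(M^0=0)=0$, this tends to $E_\kappa[\{Y(0)-\mu_0\}(1-D)]$. By (5), the limit equals $\int\{d(u)-C^+(u)\}\,\kappa(du)$. Subtracting yields $f_+B\ge-\int d(u)\,\kappa(du)$.

*Attainment.* Let $\zeta$ be any rule based on the states and independent randomization. Run it on the post-alert chain $U_{\sigma+1},U_{\sigma+2},\dots$. Record $S_t=1$ when it stops and $S_t=-1$ at all other post-alert assessments. This is a feedback. For $h<1$, a patient in $\mathcal A_h$ has $M<h$ exactly when the rule never stops. The preceding calculation, with and without the outcome factor, gives

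$$f_+-f_-=E_\kappa(D-D_\zeta),\qquad \lim_{h\downarrow0}\Gamma(h)=E_\kappa[\{Y(0)-\mu_0\}(D-D_\zeta)].\tag{6}$$

For $\zeta=\zeta^*$, the second expression equals $-\int d(u)\,\kappa(du)$. If this is nonzero, then $f_+>0$ because $|Y(0)-\mu_0|\le1$. The feedback is then admissible and attains (2). If it is zero, $S=X$ attains (2).

*Equivalence.* Statement 1 implies statement 2 by Proposition 1, and statement 2 implies statement 3.

Assume statement 3. If $E_\kappa(D_\zeta)=E_\kappa(D)$, the feedback in (6) has $f_+=f_->0$ and is admissible. Hence $E_\kappa[Y(0)(D-D_\zeta)]\ge0$. So the cutoff rule is efficient for the chain started from the normalized measure $\kappa$.

Because $\kappa$ and $\nu$ have the same null sets, the alert rate of this chain lies strictly between zero and one. Lemma 1 supplies a price $\lambda$. At that price, Lemma 2 gives $E_u(L_\sigma)=0$ for $\kappa$-almost every $u$, and therefore for $\nu$-almost every $u$. By Lemma 2 again, (4) holds in the original population. This proves statement 1. ∎

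### A.6 Proposition 4

(a) Fix a rule $\zeta$. On $\{\zeta<\infty\}$, let $T$ be the last time $t\ge\zeta$ with $X_t=M^0_\zeta$. Then

$$\{T=t\}=\Big\{\zeta\le t\le N,\ X_t=\max_{\zeta\le j\le t}X_j\Big\}\cap\{X_j<X_t\text{ for all }j>t\}.$$

The first event is in $\mathcal F_t$. For bounded measurable $\varphi$, the Markov property and the definition of $\mu$ give

$$E[Y(0)\varphi(X_t);T=t]=E[\mu(X_t)\varphi(X_t);T=t].$$

Sum over $t$. Taking $\zeta=1$ proves $E\{Y(0)\mid M^0\}=\mu(M^0)$. Taking $\varphi=1$ proves

$$E[Y(0)D_\zeta]=E[\mu(M^0_\zeta)D_\zeta].\tag{7}$$

Since $1_{W_+(h)}=D-D_{\zeta_h}$,

$$p_+(h)q_+(h)=E[\mu(M^0)D]-E[\mu(M^0_{\zeta_h})D_{\zeta_h}].$$

Split the first expectation over $W_+(h)$ and $\{M\ge h\}$, and subtract $p_+(h)\mu(0)$. This gives (3).

(b) Suppose the score is stochastically monotone, and take $\lambda\in[0,1]$. Extend $(C^{(n)})^+$ by the value $\lambda$ at $-\infty$ and $\lambda-1$ at $+\infty$. Then $C^{(n+1)}$ is the integral of this extension against $\bar Q$. Likewise, $C^{(0)}$ is the integral of the extension of zero. Since $0\le(C^{(n)})^+\le\lambda$, the extension is nonincreasing whenever $C^{(n)}$ is. By induction and stochastic monotonicity, $C_\lambda$ is nonincreasing in $x$.

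The recursion also shows that $C_\lambda(x)$ is 1-Lipschitz in $\lambda$ and that $C_0(x)\le0\le C_1(x)$. So for each score $m$ there is a $\lambda\in[0,1]$ with $C_\lambda(m)=0$. At any such $\lambda$, the rule that stops when $X_t\ge m$ has zero loss. Apply (5) to this rule from the second assessment and substitute into $C=\lambda e-a+QC^+$. We obtain

$$0=C_\lambda(m)=E_m[\lambda-Y(0);\ X_t<m\text{ for all }t\ge2].$$

The event has probability at least $e(m)>0$. The root is therefore unique and equals $\mu(m)$. For $m'>m$, we have $C_{\mu(m)}(m')\le0\le C_1(m')$. Hence $\mu(m')\ge\mu(m)$.

Now suppose only that $\mu$ is nondecreasing. Both terms in (3) are nonnegative, because $M^0\ge0$ on $W_+(h)$ and $M^0\ge M^0_{\zeta_h}$. By (7), for every rule,

$$E[\{Y(0)-\mu(0)\}D_\zeta]\le E[\{\mu(M^0)-\mu(0)\}D_\zeta]\le E[\{\mu(M^0)-\mu(0)\}D].$$

The last expression equals $E[\{Y(0)-\mu(0)\}D]$. This is (4) with $\lambda=\mu(0)$.

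(c) Let $Z=\max_{t>\sigma}X_t$ and $\mathcal E_h=\{X_\sigma<h,\ |Z-h|\le k\}$.

On $W_+(h)$, we have $X_\sigma<h$ and $Z<h+k$. The first integrand in (3) is at most $Hh$ if $Z<h$. Otherwise $\mathcal E_h$ occurs, and the integrand is at most $H(h+k)$.

The second integrand is nonzero only if $M^0$ is attained before $\zeta_h$. In that case $\sigma<\zeta_h$, so $X_\sigma<h$, and

$$h-k\le X_{\zeta_h}\le M^0_{\zeta_h}\le Z\le M^0<h+k .$$

Again $\mathcal E_h$ occurs, and the integrand is at most $2Hk$.

The two expectations in (3) are over disjoint events. Their sum is therefore at most $Hh\,p_+(h)+2Hk\,P(\mathcal E_h)$. For small $h$, the Markov property at $\sigma$ gives

$$P(\mathcal E_h)\le2bk\,P(X_\sigma<h),\qquad p_+(h)\ge P(X_\sigma<h,\,N=\sigma)\ge e_0P(X_\sigma<h).$$

Thus $0\le q_+(h)-\mu(0)\le Hh+4Hbk^2/e_0$. By part (a) and continuity, $\mu_0=\mu(0)$. Let $h\downarrow0$. ∎

### A.7 Proposition 5

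Given an alert, $X_\sigma$ is uniform on $[0,1)$ and independent of $K$, the later scores, and the remaining stay. Condition on $K=k$ and $X_\sigma<h$, let $h\downarrow0$, and put $F=(1+k)/2$.

There are $n$ later assessments with probability $(1-s)s^n$. Given $n$, the patient remains in the window with limiting probability $F^n$. Summing over $n\ge0$ gives $w(k)$. Without feedback, the density of the maximum is continuous. This proves the formula for $f_+/f_-$.

Among patients who remain in the window, $n\ge1$ has probability $sF$. In that case the last untreated score is uniform on $(-1,k)$. If $n=0$, the last score tends to zero. The limiting mean of $X_N$ is therefore

$$sF\,\frac{k-1}2=\frac{s(k^2-1)}4 .$$

The same calculation gives $\mu(x)=\alpha+\beta\{x-s(1+x)^2/4\}$, so $\mu_0=\alpha-\beta s/4$. The untreated mean given $K=k$ thus exceeds $\mu_0$ by $\beta sk^2/4$. Averaging with weights $w(K)$ completes the proof. ∎

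### A.8 Proposition 6

By Section A.2, (4) holds with $\lambda=\mu_0$. Fix a correction and an event $G\in\mathcal F_\sigma$. Consider the rule that equals $\sigma$ off $G$ and, on $G$, waits until the corrected score reaches $h>0$. It is a stopping time because the latter time is never earlier than $\sigma$. Inequality (4) gives

$$E[Y(0)-\mu_0;\ G,\ 0\le M^\psi<h]\ge0.\tag{8}$$

Take $G=\{\sigma=t\}$. On the event in (8), $0\le X_\sigma<h$, so the conditional mean of $Y-Y(0)$ tends to $\tau_t(0)$. Hence $\Delta_t(\psi)\ge\tau_t(0)$.

Now take a correction that returns the untreated scores, so that $M^\psi=M^0$. The left sides of (8) for $G=\{\sigma=t\}$ and $G=\{\sigma\ne t\}$ are both nonnegative. By regularity their sum is $o(h)$, so each is $o(h)$. By assumption, $P(\sigma=t,\,0\le M^0<h)$ is at least a positive multiple of $h$ for small $h$. Therefore

$$E\{Y(0)\mid\sigma=t,\ 0\le M^0<h\}\to\mu_0,$$

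and this correction has $\Delta_t(\psi)=\tau_t(0)$. ∎
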